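\documentclass{article}
\RequirePackage{amsthm,amsmath,latexsym,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Minimax limits for sparse linear approximation of well-conditioned high-dimensional differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curve in $\RR^p$ is observed at $n$ uniformly distributed times with Gaussian noise of known variance. The target is the coefficient matrix of the best approximating linear differential equation. Lian (2008) estimates it one equation at a time, for $p=o(n^{1/10})$. We find the limits of this problem for bounded curves with a well-conditioned Gram matrix and bounded coefficients on a network of bounded degree. If only the equation being fitted is assumed sparse, then at every such system of large dimension, and for most equations, the error is at least of order $\min(1,p/\sqrt n)$ in the local minimax sense, even when the support is known. Joint fitting can remove this loss. For a known network $G$ and curves of frequency scale $\Lambda\ge p$, the minimax squared Frobenius risk is of order
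\[
|G|/n+N_2(G)\min(1,\Lambda^2/n),
\]
where $|G|$ counts the coefficients and $N_2(G)$ the two-cycles. Without two-cycles the parametric rate therefore holds in every dimension, with no bound on the derivatives. For an unknown network, a fixed small signal strength and the smallest possible order $\Lambda\asymp p$, exact selection is possible up to $p\asymp\sqrt{n/\log n}$ and no further. If the matrix is known to be triangular, the minimax risk is of order $p\min(1,\log p/n)$. The main tools are a dimension-free local stability inequality for the Lyapunov equation and a construction of curves with a prescribed best linear approximation.
\end{abstract}

\section{Introduction}
Large systems of ordinary differential equations (ODE's) $m'=F(m)$, $m=(m_1,\ldots,m_p)^T$, are a common model for time course data. When $F$ is unknown and $p$ is large, one may summarize the dynamics by the matrix
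\begin{equation}\label{eqn:A}
A_0=\arg\min_A\int_0^1\|m'(x)-Am(x)\|^2w(x)\,dx,
\end{equation}
where the weight $w$ vanishes at both ends of the interval. The zero pattern of $A_0$ is then read as a network.

The usual estimators go back to \cite{varah}: the data are smoothed, and the smoothed curve is inserted into the criterion. In fixed dimension they converge at rate $\sqrt n$ \cite{brunel,gk}. Lian \cite{lian} lets $p$ grow, allows the linear system to be misspecified, and adds the SCAD penalty of \cite{fanli}. Since (\ref{eqn:A}) splits over the rows of $A$, that paper treats a single equation. It states an oracle property under a condition that amounts to $p=o(n^{1/10})$ for a bandwidth of order $n^{-1/5}$. Its last section suggests that this restriction can be weakened, and that slower estimation of the underlying integrals, as happens for rough curves, will slow down the coefficient estimates. In later work, Chen, Shojaie and Witten \cite{csw} allow exponentially large $p$ for selection. They assume a correctly specified additive model and an irrepresentability condition, and they also proceed equation by equation. Identifiability of exactly linear systems is studied in \cite{qiu,casolo}. These papers do not give minimax rates for (\ref{eqn:A}).

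Our starting point is that the criterion splits over rows but the information in the data does not. Integration by parts shows that $A_0$ solves a Lyapunov equation which contains no derivative of $m$ and which couples the rows. Equations of this form are central to graphical continuous Lyapunov models for diffusions in equilibrium \cite{vh}. Dettling, Homs, Am\'endola, Drton and Hansen \cite{dhadh} proved that a zero pattern without two-cycles makes the solution unique, and that for diagonal volatility this condition is necessary for global identifiability. Generic identifiability with two-cycles is studied further in \cite{gs}. The algebraic role of two-cycles is thus known. Uniqueness, however, says little about noise in high dimension, since each unknown enters about $p$ noisy equations. The Lasso guarantee of \cite{ddk}, for instance, needs irrepresentability and more than $p$ observations. We show that a bounded number of equations per unknown already determines the solution stably, uniformly in $p$. The Gram matrix need not be sparse, and its entries need not decay.

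In this paper we use that inequality, together with matching constructions, to determine how far the results of \cite{lian} can be improved when the Gram matrix is well conditioned and the curves, coefficients and degrees are bounded. In the one-equation model, the $\sqrt n$ rate is lost as soon as $p\to\infty$, and uniform consistency is lost at $p\asymp\sqrt n$. This happens near every system in the class. For the whole system with a known network we find the order of the minimax risk for every graph of bounded degree. Dimension and roughness affect the risk per coefficient only through the two-cycles. We also find the threshold for selecting an unknown network, and the minimax risk when only an ordering of the variables is known.

Section 2 defines the estimator and states the results. Section 3 works through examples, and section 4 discusses the scope of the theory. All proofs are in section 5.

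\section{Joint estimator and its asymptotic properties}
\subsection{Joint estimation}
As in \cite{lian}, the data are
\[
Y_l=m(X_l)+\epsilon_l\in\RR^p,\qquad l=1,\ldots,n.
\]
We assume $p\ge2$. Put
\[
Q=\int mm^Tw,\qquad B=\int m'm^Tw,\qquad W=\int mm^Tw',
\]
with all integrals over $[0,1]$. The normal equations for (\ref{eqn:A}) are $A_0Q=B$. Since $w(0)=w(1)=0$, we have $B+B^T=-W$, and so
\begin{equation}\label{eqn:lyap}
\cL_Q(A_0)+W=0,\qquad\mbox{where }\cL_Q(A)=AQ+QA^T.
\end{equation}
For uniform time points and noise variance $\sigma^2$, both matrices in (\ref{eqn:lyap}) have unbiased estimators that involve no smoothing:
\[
\hat Q=\frac1n\sum_l(Y_lY_l^T-\sigma^2I)w(X_l),\qquad
\hat W=\frac1n\sum_l(Y_lY_l^T-\sigma^2I)w'(X_l).
\]

A network is a set $G\subset\{1,\ldots,p\}^2$ of matrix positions, with diagonal positions allowed. It has degree at most $k$ if each row and each column contains at most $k$ of them. A two-cycle is a pair $\{i,j\}$, $i\ne j$, such that both $(i,j)$ and $(j,i)$ belong to $G$. Let $N_2(G)$ be the number of two-cycles and $G_2\subset G$ the set of positions they occupy. Let $d(i,j)\le\infty$ be the distance in the undirected graph underlying $G$.

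Smoothing is needed only for the entries in $G_2$. Let $\Lambda$ be the frequency scale in condition (E) below, and suppose $\Lambda<\sqrt n$. Fix a smooth kernel $\cK$ supported in $(-1,1)$, with integral one and vanishing first and second moments. Put $h=(n\Lambda^2)^{-1/3}$ and $\cK_h=h^{-1}\cK(\cdot/h)$. Split the sample into halves $J_1,J_2$, whose sizes differ by at most one, and set
\begin{equation}\label{eqn:Bhat}
\hat D_j(x)=\frac1{|J_1|}\sum_{l\in J_1}Y_{lj}w(X_l)\cK_h'(x-X_l),\qquad
\hat B_{ij}=-\frac1{|J_2|}\sum_{l\in J_2}Y_{li}\hat D_j(X_l).
\end{equation}
Let $K$ be the bound on the coefficients. Row $i$ of the pilot estimator $\tilde A$ is supported on $S=\{j:(i,j)\in G\}$, where it minimizes $\|\hat Q_{SS}\beta-\hat B_{iS}^T\|$ over $\|\beta\|_\infty\le K$. If $\Lambda\ge\sqrt n$, we take $\tilde A=0$.

Let $R$ be the constant of Lemma \ref{lem:local} for $\rho_1=1/K$ and $\rho_2=K\|w\|_\infty$. It depends on neither $n$ nor $p$. Let $\cN$ be the set of pairs $(i,j)$ such that $d(i,j)\le R$ and $i$ occurs in some element of $G$. The joint estimator $\hat A_G$ minimizes
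\begin{equation}\label{eqn:obj}
\sum_{(i,j)\in\cN}\big(A\hat Q+\hat QA^T+\hat W\big)_{ij}^2
\end{equation}
over matrices $A$ that are supported on $G$, have entries in $[-K,K]$, and agree with $\tilde A$ on $G_2$. This is a convex problem. When $G$ has no two-cycles, it uses no kernel and no bandwidth.

\subsection{Asymptotic properties}
We use the following conditions.
\begin{enumerate}
\item[(A)] $w\in C^3[0,1]$ is nonnegative, $\int w=1$, and $w,w',w''$ vanish at $0$ and $1$.
\item[(B)] The $X_l$ are uniform on $(0,1)$ and the $\epsilon_l$ are $N(0,\sigma^2I)$, all independent, with $\sigma>0$ known.
\item[(C)] Each $m_j$ belongs to $C^3[0,1]$ and $\|m_j\|_\infty\le K$. Moreover $\lambda_{\min}(Q)\ge1/K$ and $\lambda_{\max}(\int mm^T)\le K$.
\item[(D)] The entries of $A_0$ lie in $[-K,K]$, and its support has degree at most $k$.
\item[(E)] $\|m_j^{(r)}\|_\infty\le K\Lambda^r$ for $r=1,2,3$ and all $j$, where $1\le\Lambda\le\infty$.
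\end{enumerate}

Conditions (A) and (B) are in force throughout. They follow \cite{lian}, except that we specify the smoothness of $w$ and take $\sigma$ as known. Condition (C) is a version of the eigenvalue assumption of that paper with constant bounds. Condition (D) imposes sparsity and boundedness on all rows and columns. Condition (E) is void when $\Lambda=\infty$.

The scale $\Lambda$ cannot remain bounded. By Lemma \ref{lem:var}, (C) and (E) force $\Lambda\ge cp$. Conversely, Lemma \ref{lem:real} provides curves for every $\Lambda\ge p$ once $K\ge K_0$. The constants $K_0$ and $a_0$ of that lemma depend only on $w$. Unless we say otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $w,\sigma,k,K$.

The first result concerns the model of \cite{lian}, in which only the row being estimated is assumed sparse.

\begin{thm}\label{th:one}
(One equation at a time) For each $\eta\in(0,1)$ there are $c_\eta>0$ and $p_\eta$, depending only on $\eta,w,\sigma,k,K$, with the following property. Let $p\ge p_\eta$, and let $m$ be any curve satisfying (C) and (D). Then the following holds for all but at most $\eta p$ indices $i$.

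Let $\beta^T$ be row $i$ of $A_0$, let $S$ contain its support with $|S|\ge2$, and let $0<\delta\le c_\eta\min(1,p/\sqrt n)$. There is a curve $m^*$, satisfying (C) with $2K$ in place of $K$, whose best linear approximation has an $i$-th row $\beta^{*T}$ supported on $S$ with $\|\beta^*-\beta\|=\delta$, such that every estimator $\hat\beta$ satisfies
\[
P_m(\|\hat\beta-\beta\|\ge\delta/2)+P_{m^*}(\|\hat\beta-\beta^*\|\ge\delta/2)\ge1/2.
\]
\end{thm}

The estimator may use all $p$ variables and may know $S$. Hence no choice of smoother or penalty gives a uniform $\sqrt n$ rate in this model when $p\to\infty$. Under (E), the pilot estimator of a row has error $O_p(\Lambda/\sqrt n)$ by Lemma \ref{lem:pilot}, so the order $p/\sqrt n$ is attained when $\Lambda\asymp p$. The other rows of the approximation to $m^*$ need not be sparse, and a joint estimator can exploit this.

Let $\mathcal M(G,\Lambda)$ be the set of curves that satisfy (C)--(E) and have $A_0$ supported on $G$.

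\begin{thm}\label{th:minimax}
(Minimax risk for a known network) Let $K\ge K_0$. For all $n$ and $p$, all $\Lambda\in[p,\infty]$, and all networks $G$ of degree at most $k$,
\[
\inf_{\hat A}\sup_{m\in\mathcal M(G,\Lambda)}E\|\hat A-A_0\|_F^2\ \asymp\ \frac{|G|}{n}+N_2(G)\min\Big(1,\frac{\Lambda^2}{n}\Big).
\]
The estimator $\hat A_G$ attains the upper bound, and satisfies it for every $\Lambda\ge1$.
\end{thm}

No relation between $n$ and $p$ is assumed, and no logarithm appears. The upper bound uses the eigenvalue bounds only for the submatrices of $Q$ indexed by balls of radius $R$ in the network. The lower bound remains true if every coefficient on $G$ is required to be at least $a_0/(4k)$.

Write $d_{BL}$ for the bounded Lipschitz distance between two distributions.

\begin{thm}\label{th:normal}
(Asymptotic normality of most coefficients) Consider a sequence of nonempty networks $G$ of degree at most $k$ without two-cycles, and curves in $\mathcal M(G,\infty)$, with $\log p=o(n)$. Let $\check A$ minimize (\ref{eqn:obj}) over all matrices supported on $G$. There are $v_e\ge0$ with $|G|^{-1}\sum_{e\in G}v_e\le C$ such that
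\[
\frac1{|G|}\sum_{e\in G}d_{BL}\Big(\sqrt n(\check A-A_0)_e,\ N(0,v_e)\Big)\rightarrow0.
\]
\end{thm}

We now turn to unknown networks.

\begin{thm}\label{th:select}
(Selection threshold) Suppose that (C)--(E) hold and that the nonzero entries of $A_0$ have absolute value at least $b$, where $0<b\le K$.
\begin{itemize}
\item[(i)] If $b\ge C\Lambda\sqrt{\log p/n}$, there is an estimator $\hat G$, depending on $b,\Lambda,k,K$, that equals the support $G$ of $A_0$ with probability at least $1-2/p$. On this event $\hat A_{\hat G}=\hat A_G$.
\item[(ii)] Let $K\ge K_0$, $32\le p\le\Lambda$ and $b\le\min(a_0,c\Lambda\sqrt{\log p/n})$. Then every estimator of the support fails with probability at least $1/2$ for some such curve. This holds even if the undirected graph is known and there are no two-cycles.
\end{itemize}
\end{thm}

For fixed $b\le a_0$ and $\Lambda=p$, the largest dimension for exact selection is thus of order $\sqrt{n/\log n}$. Below it, and in the absence of two-cycles, selection followed by joint fitting gives a root mean squared error of order $n^{-1/2}$ per coefficient, in probability. The obstacle above it is the direction of the edges. If the directions are fixed in advance by an ordering of the variables, consistent estimation is possible in much higher dimension.

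\begin{thm}\label{th:order}
(Known ordering) Let $K\ge K_0$ and $\Lambda\in[p,\infty]$. Let $\mathcal T$ be the set of curves that satisfy (C)--(E) and have $A_0$ lower triangular. Then
\[
\inf_{\hat A}\sup_{m\in\mathcal T}E\|\hat A-A_0\|_F^2\ \asymp\ p\min\Big(1,\frac{\log p}{n}\Big).
\]
\end{thm}

In particular, if the nonzero entries have size at least $b\le K$ and $\log p=o(nb^2)$, thresholding at $b/2$ misclassifies an expected number $o(p)$ of entries.

Like the conditions of \cite{lian}, ours concern the curve and not the field $F$. For $p\ge3$, Lemma \ref{lem:auto} shows that all the curves constructed for the lower bounds can be chosen to solve autonomous equations $m'=F(m)$ with $F\in C^2$.

\section{Examples}
\subsection{A cascade of two variables}
Let $p=2$ and suppose only that the $(1,2)$ entry of $A=A_0$ is zero. Then (\ref{eqn:lyap}) gives
\[
A_{11}=-\frac{W_{11}}{2Q_{11}},\qquad
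(A_{21},A_{22})=\Big(-W_{12}-A_{11}Q_{12},\ -\frac{W_{22}}2\Big)Q^{-1}.
\]
Fitting the second equation alone requires the integral $B_{21}=\int m_2'm_1w$, which is hard to estimate for rapidly varying curves. The zero in the first equation determines that integral from $Q$ and $W$. The smoothing step is therefore unnecessary here, however badly the linear model is misspecified.

\subsection{Blocks and rings}
The simulation in \cite{lian} uses a zero pattern made of full $2\times2$ diagonal blocks, for which $|G|=2p$ and $N_2(G)=p/2$. A directed ring on $p\ge3$ variables with self-regulation also has $|G|=2p$, but $N_2(G)=0$. In both networks each equation contains its own variable and one other, so they look alike to a theory that handles one equation at a time. Table \ref{tab:rates} shows that their minimax errors differ by a factor $\min(p,\sqrt n)$. Its first line follows from Lemma \ref{lem:pilot} and from Lemma \ref{lem:real}, applied to the zero matrix and to a skew-symmetric matrix with two nonzero entries. The other lines are cases of Theorems \ref{th:minimax} and \ref{th:order}.

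\begin{table}[ht]
\caption{Order of the minimax root mean squared error per equation under (C) and (E), with bounded coefficients, $\Lambda=p$ and $K\ge K_0$.}
\label{tab:rates}
\centering
\begin{tabular}{ll}
\hline
Prior information & Error\\
\hline
Support of one equation (own variable and one other) & $\min(1,p/\sqrt n)$\\
Whole network, $2\times2$ blocks & $\min(1,p/\sqrt n)$\\
Whole network, directed ring & $1/\sqrt n$\\
Triangular, bounded degree, support unknown & $\min(1,\sqrt{\log p/n})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For well-conditioned curves and networks of bounded degree, the admissible dimension depends on what is known about the network. In the one-equation model, consistency ends at $p\asymp\sqrt n$. Exact selection at a fixed small signal strength ends at $p\asymp\sqrt{n/\log n}$. Both limits are reached when $\Lambda\asymp p$. With a known ordering the average error vanishes exactly when $\log p=o(n)$, and with a known network free of two-cycles there is no restriction on $p$.

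The main restriction is condition (C). By Lemma \ref{lem:var}, together with (D) it forces most equations to have large residuals when $p$ is large. Our high-dimensional lower bounds therefore concern the misspecified problem of \cite{lian}, and do not describe large exactly linear systems. The cost of a two-cycle is a worst-case cost, attained at $Q=I$, and it may be smaller for other $Q$. The radius $R$ comes from a compactness argument and is not explicit, although any bound on the diameters of the connected components can be used in its place. The estimator for Theorem \ref{th:order} searches over supports, and we do not claim that it is computationally efficient. Finally, we have not analyzed the SCAD estimator itself, and Theorem \ref{th:normal} covers most coordinates, not all linear combinations.

\section{Proofs}
Let $E_{ij}$ denote the matrix units and $\|\cdot\|_{\max}$ the largest absolute entry. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are unweighted norms on $[0,1]$. The Kullback--Leibler divergence between the laws of the data under two curves is
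\begin{equation}\label{eqn:KL}
KL(m,\bar m)=\frac n{2\sigma^2}\int\|m-\bar m\|^2.
\end{equation}
We use three standard facts \cite[Chapter 2]{tsybakov}.
\begin{itemize}
\item (Le Cam) If two laws have divergence at most $1/2$, the two error probabilities of any test sum to at least $1/2$.
\item (Assouad) If laws are indexed by $\{0,1\}^M$ and neighbors have divergence at most $1/2$, any estimator of the index has maximal expected Hamming error at least $M/4$.
\item (Fano) If $M\ge2$ laws have pairwise divergences at most $\alpha$, any estimator of the index has maximal error probability at least $1-(\alpha+\log2)/\log M$.
\end{itemize}

The first lemma says that many well-conditioned curves must oscillate.

\begin{lemma}\label{lem:var}
Under (C), for each $\eta\in(0,1)$ we have $V_j:=\int|m_j'|w\ge c\eta p-C$ for all but at most $\eta p$ indices $j$.
\end{lemma}
\begin{proof}
We may assume $\eta p\ge2$. Let $J$ consist of the $\lceil\eta p\rceil$ indices with the smallest $V_j$, and let $N=\lfloor|J|/2\rfloor$. Let $\Pi$ replace a function by its averages on $N$ equal subintervals. For $f_j=m_jw$,
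\[
\|f_j-\Pi f_j\|_2^2\le2\|f_j\|_\infty\|f_j-\Pi f_j\|_1\le2\|f_j\|_\infty\|f_j'\|_1/N\le C(V_j+1)/N.
\]
The matrix $(\int m_i\Pi f_j)_{i,j\in J}$ has rank at most $N$. Its squared Frobenius distance from $Q_{JJ}=(\int m_if_j)_{i,j\in J}$ is therefore at least $(|J|-N)/K^2$. On the other hand, (C) gives $\sum_i(\int m_if)^2\le K\|f\|_2^2$ for every $f$. Hence
\[
\frac{|J|}{2K^2}\le\frac{C|J|}N\Big(\max_{j\in J}V_j+1\Big).
\]
So $\max_JV_j\ge cN-1$, and fewer than $\eta p$ indices have $V_j$ below this maximum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
In this proof the constants may depend on $\eta$. Take an index $i$ for which the bound of Lemma \ref{lem:var} holds. The residual $r=m_i'-\beta^Tm$ satisfies $\int rmw=0$, and for large $p$,
\[
\int|r|w\ge V_i-kK^2\ge cp.
\]
Choose a smooth $g_0$ with $|g_0|\le1$ and $\int g_0rw\ge\frac12\int|r|w$. Put $\alpha=Q^{-1}\int g_0mw$. Then $\alpha^TQ\alpha\le\int g_0^2w\le1$, so $\|\alpha\|^2\le K$. By (C), $\|\alpha^Tm\|_2\le K$ and $\|\alpha^Tm\|_\infty\le C\sqrt p$. Thus the function $g=(g_0-\alpha^Tm)/\int g_0rw$ satisfies
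\[
\int gmw=0,\qquad\int gm_i'w=\int grw=1,\qquad\|g\|_2\le\frac Cp,\qquad\|g\|_\infty\le\frac C{\sqrt p}.
\]

Since $|S|\ge2$, there is a unit vector $u$ supported on $S$ with $(Qu)_i=0$. As $Q_{ii}>0$, we have $u_j\ne0$ for some $j\ne i$. Choose the sign of $u$ so that $u_j\beta_j\ge0$. For $0\le t\le1$ let
\[
m^t=m+tg\,Qu,\qquad\tau=\int g^2w\le C/p^2.
\]
The $i$-th coordinate is unchanged. The Gram matrix of $m^t$ is $Q+t^2\tau Quu^TQ$, and $\int m_i'm^tw=Q\beta+tQu$. Substitution in the normal equations shows that row $i$ of the best approximation to $m^t$ is exactly $(\beta+s(t)u)^T$, where
\[
s(t)=\frac{t-t^2\tau u^TQ\beta}{1+t^2\tau u^TQu}.
\]
For large $p$ we have $s(t)\ge t/2$ on $[0,1]$. So if $c_\eta\le1/2$, there is $t\le2\delta$ with $s(t)=\delta$. Take $m^*=m^t$ and $\beta^*=\beta+\delta u$, and note that $\beta_j^*\ne0$.

The Gram matrix has increased, and the bounds on $g$ give the rest of (C) with constant $3K/2$ for large $p$. By (\ref{eqn:KL}), $KL(m,m^*)\le Cn\delta^2/p^2\le1/4$ if $c_\eta$ is small. Le Cam's bound completes the proof.
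\end{proof}

The next lemma is the key to the upper bounds. Let $P_r$ set to zero the entries $(i,j)$ of a matrix for which $d(i,j)>r$. The use of $\mathrm{tr}(\Delta^2)\ge0$ in the last step follows the uniqueness argument of \cite{dhadh}. The difficulty here is that left and right multiplication by $Q$ no longer commute after truncation by $P_r$.

\begin{lemma}\label{lem:local}
For every $k$ and $0<\rho_1\le\rho_2$ there is an integer $R=R(k,\rho_2/\rho_1)\ge1$ with the following property. Let $G$ be a network of degree at most $k$ on any number of vertices. Let $Q$ be symmetric, with $\rho_1I\preceq Q_{UU}\preceq\rho_2I$ for each ball $U$ of radius $R$. If $\Delta$ is supported on $G$ and its support has no two-cycles, then
\[
\|P_R\cL_Q(\Delta)\|_F\ge\frac{\rho_1^2}{2\rho_2}\|\Delta\|_F.
\]
\end{lemma}
\begin{proof}
By scaling, take $\rho_1=1$ and $\rho_2=\kappa$. Suppose that the claim fails. Then for each radius $t=1,2,\ldots$ there is a counterexample $(G_t,Q_t,\Delta_t)$ with $\|\Delta_t\|_F=1$ and $\|P_t\cL_{Q_t}(\Delta_t)\|_F<1/(2\kappa)$.

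\emph{Step 1: a limit space.} Let $\mathcal H_t$ be the range of $P_t$ in the $t$-th example, with the Frobenius inner product. On it define $\mathsf L_tX=P_t(Q_tX)$ and $\mathsf R_tX=P_t(XQ_t)$. The operator $\mathsf L_t$ acts on column $j$ as the submatrix of $Q_t$ indexed by the ball of radius $t$ around $j$. The operator $\mathsf R_t$ acts in the same way on rows. Both are therefore self-adjoint, with spectrum in $[1,\kappa]$.

Fix a nonprincipal ultrafilter on the positive integers, and let $\mathcal H$ be the ultraproduct of the $\mathcal H_t$. This is the Hilbert space of bounded sequences $(X_t)$, modulo those of norm zero, whose inner product is the limit of $\langle X_t,Y_t\rangle$ along the ultrafilter. The sequences $(\mathsf L_t)$ and $(\mathsf R_t)$ define self-adjoint operators $\mathsf L,\mathsf R$ on $\mathcal H$ with spectrum in $[1,\kappa]$. For fixed $r$, $P_r$ acts termwise as an orthogonal projection. These projections increase with $r$, so they converge strongly to a projection $P$. On $\mathcal H_0=P\mathcal H$, the compressions $\mathsf L_0=P\mathsf LP$ and $\mathsf R_0=P\mathsf RP$ again have spectrum in $[1,\kappa]$.

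\emph{Step 2: the compressions commute.} Fix integers $s,r_0\ge1$. Work in an example with $t\ge r_0+s$, and drop the index $t$. For $X,Y$ in the range of $P_s$ and $r\le r_0$, put
\[
\varepsilon_r=\langle\mathsf LY,P_r\mathsf RX\rangle-\langle\mathsf RY,P_r\mathsf LX\rangle.
\]
Writing out the products gives
\[
\varepsilon_r=\sum_{i,j,l,l'}Y_{ij}X_{ll'}Q_{il}Q_{jl'}\big(1\{d(l,j)\le r\}-1\{d(i,l')\le r\}\big).
\]
A quadruple that contributes has $d(i,j)\le s$ and $d(l,l')\le s$. Hence $|d(l,j)-d(i,l')|\le2s$, and it contributes for at most $2s$ values of $r$. It also has $d(i,l)\le r_0+s$ and $d(j,l')\le r_0+s$.

Balls of radius $s$ have at most $\ell_s=(2k+1)^s$ vertices, and $\sum_{l:d(i,l)\le t}Q_{il}^2\le\kappa^2$ for each $i$. The Cauchy--Schwarz inequality over the contributing quadruples gives
\[
\sum_{r\le r_0}|\varepsilon_r|\le2s\Big(\sum Y_{ij}^2Q_{il}^2\Big)^{1/2}\Big(\sum X_{ll'}^2Q_{jl'}^2\Big)^{1/2}\le2s\,\ell_s\kappa^2\|X\|\|Y\|.
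\]
This bound passes to $X,Y\in P_s\mathcal H$, and it does not depend on $r_0$. So in $\mathcal H$ we have $\varepsilon_r\to0$ as $r\to\infty$. By the strong convergence of $P_r$, we also have $\varepsilon_r\to\langle Y,(\mathsf L_0\mathsf R_0-\mathsf R_0\mathsf L_0)X\rangle$. Since $\bigcup_sP_s\mathcal H$ is dense in $\mathcal H_0$, the operators $\mathsf L_0$ and $\mathsf R_0$ commute.

\emph{Step 3: the contradiction.} The sequences $(\Delta_t)$ and $(\Delta_t^T)$ define unit vectors $\Delta,\Delta^T\in P_1\mathcal H$. For each fixed $r$ we have $\|P_r(\mathsf R\Delta+\mathsf L\Delta^T)\|\le1/(2\kappa)$. Thus $Z=\mathsf R_0\Delta+\mathsf L_0\Delta^T$ has norm at most $1/(2\kappa)$. By Step 2,
\[
\mathsf L_0^{-1}\mathsf R_0=\mathsf L_0^{-1/2}\mathsf R_0\mathsf L_0^{-1/2}\succeq\kappa^{-1}I.
\]
The absence of two-cycles gives $\langle\Delta_t,\Delta_t^T\rangle=\sum_i(\Delta_t)_{ii}^2\ge0$. Therefore
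\[
\frac1{2\kappa}\ge\langle\mathsf L_0^{-1}\Delta,Z\rangle=\langle\Delta,\mathsf L_0^{-1}\mathsf R_0\Delta\rangle+\langle\Delta,\Delta^T\rangle\ge\frac1\kappa,
\]
which is impossible.
\end{proof}

If all connected components have diameter at most $R$, the two truncated operators are multiplications by the block diagonal part of $Q$. They commute exactly, and Step 3 applies with no limit. Note also that $\cL_Q(\Delta)_{ii}=0$ when $i$ occurs in no element of $G$. So the norm in the lemma involves only the pairs in $\cN$, and $|\cN|\le C|G|$.

\begin{lemma}\label{lem:pilot}
Assume (C), and let $Z_*=\max(\|\hat Q-Q\|_{\max},\|\hat W-W\|_{\max})$.
\begin{itemize}
\item[(a)] Each entry of $\hat Q$ and $\hat W$ is unbiased with variance at most $C/n$. If $\log p\le n$, then $EZ_*^2\le C\log p/n$ and $P(Z_*>C\sqrt{\log p/n})\le1/p$.
\item[(b)] If (E) holds with $\Lambda<\sqrt n$, then $E(\hat B_{ij}-B_{ij})^2\le C\Lambda^2/n$.
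\item[(c)] Assume (E), and that row $i$ of $A_0$ has entries in $[-K,K]$ and is supported on the set $S$ used by the pilot, with $|S|\le k$. Then row $i$ of $\tilde A$ has mean squared error at most $C\min(1,\Lambda^2/n)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The entries are averages of i.i.d.\ variables with the right means and uniformly bounded sub-exponential norms. Apply Bernstein's inequality and a union bound.

(b) Extend $f_j=m_jw$ by zero. By (A) and (E), $f_j\in C^2(\RR)$ and $f_j''$ is Lipschitz with constant $C\Lambda^3$. Hence $\|\cK_h*f_j-f_j\|_\infty\le Ch^3\Lambda^3$. We have $B_{ij}=-\int m_if_j'$ and $E\hat B_{ij}=-\int m_i(\cK_h*f_j)'$. Integration by parts, with the boundary terms included, bounds the bias by
\[
(2K+K\Lambda)Ch^3\Lambda^3\le C\Lambda^2/n\le C\Lambda/\sqrt n.
\]
The conditional variance of $\hat B_{ij}$ given the first half of the sample has expectation at most
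\[
\frac CnE\|\hat D_j\|_2^2\le\frac Cn\Big(\Lambda^2+\frac1{nh^3}\Big)\le\frac{C\Lambda^2}n.
\]
The conditional mean is the average over $J_1$ of $-Y_{lj}\phi(X_l)$, where
\[
\phi(y)=w(y)\int_0^1m_i(x)\cK_h'(x-y)\,dx.
\]
Integrate by parts once more. The interior term is $O(\Lambda)$. The boundary terms are $O(w(y)/h)$, and they vanish unless $y$ is within $h$ of an endpoint, where $w(y)\le Ch$. Thus $|\phi|\le C\Lambda$, and the conditional mean has variance at most $C\Lambda^2/n$.

(c) The case $\Lambda\ge\sqrt n$ is trivial. Otherwise, the true row $\beta$ satisfies $Q_{SS}\beta=B_{iS}^T$. Comparing the criterion at $\beta$ and at its minimizer $\tilde\beta$ gives
\[
\|\tilde\beta-\beta\|/K\le\|Q_{SS}(\tilde\beta-\beta)\|\le2K\sqrt k\,\|\hat Q_{SS}-Q_{SS}\|_F+2\|\hat B_{iS}-B_{iS}\|.
\]
Now use (a) and (b).
\end{proof}

The remaining lower bounds rest on the following construction. It changes the skew-symmetric part of the coefficient matrix while moving the curve by only $1/\Lambda$ times as much.

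\begin{lemma}\label{lem:real}
There are $0<a_0\le K_0$, depending only on $w$, with the following property. Let $p\le\Lambda<\infty$. For every matrix $A$ whose absolute row and column sums are at most $a_0$, there is a curve $m^A$ with $Q=I$ and $A_0=A$ that satisfies (C) and (E) strictly with $K=K_0$. For two such matrices, with $D=A-\bar A$,
\begin{equation}\label{eqn:metric}
\int\|m^A-m^{\bar A}\|^2\le C\Big(\|D+D^T\|_F^2+\Lambda^{-2}\|D-D^T\|_F^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi=-w'/(2w)$ where $w>0$. Since $w$ vanishes at both endpoints, there are $\nu>0$ and disjoint closed intervals $I_+,I_-,I_0$ of positive length on which $w>0$, with $\pm\chi\ge\nu$ on $I_\pm$. If $f$ is a smooth vector function supported in their interiors, then $m=f/\sqrt w$ satisfies
\begin{equation}\label{eqn:gauge}
\int mm^Tw=\int ff^T,\qquad\int m'm^Tw=\int f'f^T+\int\chi ff^T.
\end{equation}
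Let $N$ be the power of two with $\Lambda\le N<2\Lambda$. Divide $I_0$ into $N$ equal cells, and each of $I_\pm$ into $8N$ equal cells. To each $a=1,\ldots,N$ assign its own cell of $I_0$ and its own eight pairs of cells, each pair having one cell in $I_+$ and one in $I_-$.

Fix $a$. In a pair of cells, let $\phi_+,\phi_-$ be rescaled copies of a fixed smooth bump, each of unit $L^2$ norm. As $\theta$ varies, $\int\chi(\phi_+\cos\theta+\phi_-\sin\theta)^2$ takes every value in $[-\nu,\nu]$. The eight pairs therefore give two $\RR^4$-valued functions $\zeta_\pm$, whose eight coordinates have disjoint supports, with
\[
\int\zeta_\pm\zeta_\pm^T=I_4,\qquad\int\chi\zeta_\pm\zeta_\pm^T=\pm\nu I_4,\qquad\int\zeta_\pm'\zeta_\pm^T=0.
\]
Fix smooth $\psi_1,\psi_2$ supported in $(0,1)$ with $\int\psi_1'\psi_2=1$. For $\mu>0$, let $z$ be $\sqrt{\mu N}(0,0,\psi_1,\psi_2)^T$ composed with the increasing affine map from the cell of $I_0$ onto $[0,1]$. Then $\int z'z^T=\mu N(E_{34}-E_{43})$, while $\int zz^T$ and $\int\chi zz^T$ are $O(\mu)$, uniformly in $a$ and $N$. For a small $\mu$ depending only on $w$, both matrices
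\[
M_\pm=\frac12\Big(I_4-\int zz^T\Big)\pm\frac1{2\nu}\Big(\mu(E_{11}-E_{22})-\int\chi zz^T\Big)
\]
are positive definite. The function $f_a=z+M_+^{1/2}\zeta_++M_-^{1/2}\zeta_-$ satisfies $\int f_af_a^T=I_4$ and
\[
\int f_a'f_a^T+\int\chi f_af_a^T=\Gamma:=\mu(E_{11}-E_{22})+\mu N(E_{34}-E_{43}).
\]
The $f_a$ have disjoint supports, and $\|f_a^{(r)}\|_\infty\le CN^{r+1/2}$ for $r\le3$.

Let $H$ consist of $p$ rows of a normalized Hadamard matrix of order $N$, so that $HH^T=I$ and all entries are $\pm N^{-1/2}$. For $l=1,\ldots,4$ put $\Phi_l=w^{-1/2}H(f_{1l},\ldots,f_{Nl})^T$. By (\ref{eqn:gauge}),
\[
\int\Phi_l\Phi_{l'}^Tw=\delta_{ll'}I,\qquad\int\Phi_l'\Phi_{l'}^Tw=\Gamma_{ll'}I.
\]
Since the supports are disjoint, the $r$-th derivative of each coordinate of $\Phi_l$ is bounded by $CN^r$ for $0\le r\le3$.

Take $a_0=\mu/4$, $S=(A+A^T)/\mu$ and $T=(A-A^T)/(\mu N)$. The absolute row and column sums of $S$ and $T$, and hence their spectral norms, are at most $1/2$. With $\mathrm i=\sqrt{-1}$, the matrix $I-\mathrm iT$ is Hermitian and positive definite. Write its positive square root as $U+\mathrm iV$ with $U,V$ real. Then $UU^T+VV^T=I$ and $UV^T-VU^T=T$. Define
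\[
m^A=\frac12(I+S)^{1/2}\Phi_1+\frac12(I-S)^{1/2}\Phi_2+\frac1{\sqrt2}(U\Phi_3+V\Phi_4).
\]
This curve has $Q=I$ and $B=\frac\mu2S+\frac{\mu N}2T=A$.

The binomial series shows that the three square roots have absolute row sums at most $2$. This gives the bounds on $m^A$ and its derivatives. As $w$ is bounded below on the three intervals, $\int m^A(m^A)^T\preceq CI$. So (C) and (E) hold strictly for a large $K_0$.

Finally, $\|X^j-Y^j\|_F\le j2^{1-j}\|X-Y\|_F$ for matrices of spectral norm at most $1/2$. By the same series, the square roots are Lipschitz functions of $S$ and $T$ in Frobenius norm. The orthonormality of the coordinates of the $\Phi_l$, and the lower bound on $w$, now give (\ref{eqn:metric}).
\end{proof}

In the lower bounds below we take $\Lambda$ finite. The case $\Lambda=\infty$ follows by using a sufficiently large finite value.

\begin{proof}[Proof of Theorem \ref{th:minimax}]
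For the upper bound, write $\|\cdot\|_\cN$ for the Euclidean norm of the entries in $\cN$. Let
\[
Z=\sup_A\|\cL_{\hat Q-Q}(A)+\hat W-W\|_\cN,
\]
the supremum being over $A$ supported on $G$ with entries in $[-K,K]$. Each entry inside the norm involves at most $2k$ fixed entries of $\hat Q-Q$ and one entry of $\hat W-W$. By Lemma \ref{lem:pilot}(a), $EZ^2\le C|\cN|/n\le C|G|/n$.

Let $A^\circ$ equal $\tilde A$ on $G_2$ and $A_0$ elsewhere. It is feasible in (\ref{eqn:obj}), so by (\ref{eqn:lyap}),
\[
\|\cL_Q(\hat A_G-A_0)\|_\cN\le\|\cL_Q(A^\circ-A_0)\|_\cN+2Z.
\]
The difference $\hat A_G-A^\circ$ is supported on $G\setminus G_2$, which has no two-cycles. Lemma \ref{lem:local} and the triangle inequality give
\[
c\|\hat A_G-A^\circ\|_F\le2\|\cL_Q(A^\circ-A_0)\|_\cN+2Z\le C\|A^\circ-A_0\|_F+2Z.
\]
Lemma \ref{lem:pilot}(c) gives $E\|A^\circ-A_0\|_F^2\le CN_2(G)\min(1,\Lambda^2/n)$, and the upper bound follows.

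For the lower bound, apply Lemma \ref{lem:real} to the matrices
\[
A^\tau=\frac{a_0}{2k}\sum_{(i,j)\in G}E_{ij}+\delta\sum_{e=1}^M\tau_eD_e,\qquad\tau\in\{0,1\}^M,\quad\delta\le\frac{a_0}{4k}.
\]
First let the $D_e$ be the $M=|G|$ matrices $E_{ij}$, $(i,j)\in G$, and let $\delta=c/\sqrt n$. Next let them be the $M=N_2(G)$ matrices $E_{ij}-E_{ji}$, one for each two-cycle, and let $\delta=c\min(1,\Lambda/\sqrt n)$. In both cases (\ref{eqn:KL}) and (\ref{eqn:metric}) bound the divergence between neighbors by $1/4$ when $c$ is small. The $D_e$ are orthogonal, so Assouad's bound shows that the risk is at least $cM\delta^2$. The two choices give the two terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:normal}]
Let $\mathsf M,\hat{\mathsf M}:\RR^G\to\RR^\cN$ be the maps induced by $\cL_Q$ and $\cL_{\hat Q}$. Their matrices have a bounded number of nonzero entries in each row and column. Hence $\|\hat{\mathsf M}-\mathsf M\|\le CZ_*=o_p(1)$ in operator norm. By Lemma \ref{lem:local}, the singular values of $\mathsf M$ lie in $[c,C]$. So the pseudoinverses satisfy $\|\hat{\mathsf M}^+-\mathsf M^+\|=o_p(1)$.

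Let $\xi\in\RR^\cN$ collect the entries of $\cL_{\hat Q}(A_0)+\hat W$. It has mean zero, and $nE\|\xi\|^2\le C|G|$. With probability tending to one, $\check A-A_0=-\hat{\mathsf M}^+\xi$. Put $v_e=n\,\mathrm{Var}((\mathsf M^+\xi)_e)$, so that $\sum_ev_e\le C|G|$.

Given $\eta>0$, approximate $1/x$ on $[c^2,C^2]$ by a polynomial $q$, so that $\mathsf V=q(\mathsf M^T\mathsf M)\mathsf M^T$ is within $\eta$ of $\mathsf M^+$ in operator norm. The absolute row sums of $\mathsf V$ are bounded by a constant depending on $\eta$. Each coordinate of $\sqrt n\,\mathsf V\xi$ is thus a normalized sum of centered i.i.d.\ variables with uniformly bounded third absolute moments. Its $d_{BL}$ distance from the centered normal law of the same variance tends to zero, uniformly in $e$.

Replacing $\hat{\mathsf M}^+$ by $\mathsf V$ changes the average distance in the theorem by at most
\[
E\min\Big(2,\ \|\hat{\mathsf M}^+-\mathsf V\|\sqrt{n/|G|}\,\|\xi\|\Big)\le C\eta+o(1).
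\]
The standard deviations of the coordinates of $\sqrt n\,\mathsf V\xi$ differ from $\sqrt{v_e}$ by at most $C\eta$ on average. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:select}]
(i) We use the familiar device of taking a median of independent estimates. Form $T=\lceil24\log p\rceil$ disjoint groups of $n'=\lfloor n/T\rfloor$ observations. Since $b\le K$, the hypothesis with a large constant gives $n'>\Lambda^2$. Compute (\ref{eqn:Bhat}) in each group, and let $\bar B$ be the entrywise median.

By Lemma \ref{lem:pilot}(b) and Chebyshev's inequality, each group estimates a given entry within $C\Lambda\sqrt{\log p/n}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-T/8}\le p^{-3}$. Together with Lemma \ref{lem:pilot}(a), this shows that with probability at least $1-2/p$,
\[
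Z_*+\|\bar B-B\|_{\max}\le C\Lambda\sqrt{\log p/n}.
\]
For each $i$, minimize $\|\hat Q\beta-\bar B_{i\cdot}^T\|_\infty$ over $k$-sparse $\beta$ with $\|\beta\|_\infty\le K$. On the event above, the error $\gamma$ is $2k$-sparse and $\|Q\gamma\|_\infty\le C\Lambda\sqrt{\log p/n}$. Since
\[
\|\gamma\|^2/K\le\gamma^TQ\gamma\le\sqrt{2k}\,\|\gamma\|\,\|Q\gamma\|_\infty,
\]
we get $\|\gamma\|<b/2$ if the constant in the hypothesis is large. Thresholding at $b/2$ recovers the support of every row.

(ii) Let $M=\lfloor p/2\rfloor\ge16$, and for $j=1,\ldots,M$ put
\[
A^j=b\sum_{l=1}^ME_{2l,2l-1}+b(E_{2j-1,2j}-E_{2j,2j-1}).
\]
This is a directed matching with its $j$-th edge reversed. The differences $A^j-A^{j'}$ are skew-symmetric. By (\ref{eqn:metric}), the curves $m^{A^j}$ have pairwise divergences at most $Cnb^2/\Lambda^2$, which is at most $\frac18\log M$ when $c$ is small. Fano's bound gives an error probability of at least $5/8$.
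\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
The zero estimator has loss at most $Cp$, so for the upper bound we may assume $\log p\le n$. Let $\hat A$ minimize $\|\cL_{\hat Q}(A)+\hat W\|_{\max}$ over lower triangular matrices that satisfy the restrictions in (D). Comparison with $A_0$ shows that $\Delta=\hat A-A_0$ satisfies
\[
\|\cL_Q(\Delta)\|_{\max}\le2(2kK+1)Z_*.
\]
The support of $\Delta$ has degree at most $2k$ and no two-cycles. Lemma \ref{lem:local} is deterministic, so it applies to this random network. It involves at most $Cp$ entries, and therefore $\|\Delta\|_F^2\le CpZ_*^2$. Now take expectations and use Lemma \ref{lem:pilot}(a).

For bounded $p$, the lower bound follows from Theorem \ref{th:minimax} with $G=\{(1,1)\}$. For large $p$, let $q=\lfloor p/2\rfloor$. For each permutation $\pi$ of $\{1,\ldots,q\}$ put
\[
A^\pi=\delta\sum_{j=1}^qE_{q+\pi(j),j},\qquad\delta=c\min(1,\sqrt{\log p/n}).
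\]
At most $2^q\lfloor q/2\rfloor!$ permutations agree with a given one in $q/2$ or more places. A greedy choice therefore gives at least $(q/8)^{q/2}$ permutations whose matrices have pairwise squared distances at least $q\delta^2$. By Lemma \ref{lem:real}, the corresponding curves belong to $\mathcal T$ and have pairwise divergences at most $Cnq\delta^2\le Cc^2q\log p$. For small $c$, Fano's bound shows that the risk is at least a constant multiple of $q\delta^2$.
\end{proof}

It remains to check that the lower bounds hold among solutions of autonomous equations. The argument is a standard one in transversality theory.

\begin{lemma}\label{lem:auto}
Let $p\ge3$. Each curve $m^A$ of Lemma \ref{lem:real} is a $C^3$ limit of solutions of autonomous equations with $C^2$ fields that have the same $Q$ and $A_0$. The curve $m^*$ in the proof of Theorem \ref{th:one} is a $C^3$ limit of such solutions with the same row $\beta^*$.
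\end{lemma}
\begin{proof}
In the first case let $\Psi(m)=(Q,B)$, with $Q$ taking values in the symmetric matrices. Its derivative at $m^A$ is onto, because $m^A$ depends smoothly on $A$ and $\Psi(Mm^A)=(MM^T,MAM^T)$.

In the second case let $\Psi(m)=\int(m_i'-\beta^{*T}m)mw$, and let $r^*$ be the residual of $m^*$. Suppose that $y$ is orthogonal to the range of the derivative at $m^*$. Vary only a coordinate $j\ne i$ with $\beta^*_j\ne0$. This gives $y_jr^*=\beta_j^*y^Tm^*$ in $L^2(w)$. The two sides are orthogonal, so $y^Tm^*=0$ in $L^2(w)$, and $y=0$. Again the derivative is onto.

Write $m$ for the curve and $d\Psi$ for the derivative. Let $\zeta[x,x']=\int_0^1\zeta'(x+t(x'-x))\,dt$ denote the divided difference of a curve $\zeta$. Integration by parts shows that $d\Psi$ is continuous in the $L^2$ norm. The functional $\zeta\mapsto u^T\zeta[x,x']$ is not, for any $u\ne0$, so it is not a linear combination of the components of $d\Psi$. Hence $\zeta\mapsto\zeta[x,x']$ maps $\ker d\Psi$ onto $\RR^p$. By compactness of $[0,1]^2$, there are $\zeta_1,\ldots,\zeta_q\in\ker d\Psi$ whose divided differences span $\RR^p$ at every $(x,x')$.

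The implicit function theorem gives a smooth family $m_\theta$, for $\theta\in\RR^q$ near zero, with $m_0=m$, $\Psi(m_\theta)=\Psi(m)$ and $\partial m_\theta/\partial\theta_l=\zeta_l$ at zero. For small $\theta$, the derivative of $m_\theta[x,x']$ in $\theta$ is onto. The zero set of $(\theta,x,x')\mapsto m_\theta[x,x']$ is thus contained in a $C^1$ manifold of dimension $q+2-p<q$. Its projection to the $\theta$ variable has measure zero.

So for almost every small $\theta$, the curve $m_\theta$ is injective and its derivative never vanishes. It is an embedded $C^3$ arc, and $m_\theta'\circ m_\theta^{-1}$ extends to a $C^2$ field on $\RR^p$.
\end{proof}

Each lower bound uses finitely many curves, and their norm and divergence bounds hold with room to spare. The constructed curves can therefore be replaced by sufficiently close curves from Lemma \ref{lem:auto}.

\end{document}
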